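# The Price of Fixed Features in Robust Label Shift Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantifiers for label shift, including adjusted counting, kernel mean matching and histogram matching, see the target only through the mean of a feature map fixed in advance. We determine how robust such a method can be when a fraction $\varepsilon$ of the target comes from an unknown distribution. With $c$ classes, the best worst-case bias is $\min(1,\varepsilon\sqrt c)$, up to a factor $O(\log^2c)$. This holds both for distribution feature matching with an arbitrary kernel and for arbitrary decoders of polynomially many features. A vanishing contamination can therefore defeat all these methods on problems that maximum likelihood solves. For fixed small $\varepsilon$, we show that $\exp(c^{1/4+o(1)})$ features are necessary and sufficient to remove the obstruction.

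## 1 Introduction

A model trained on one population is often used on another in which the classes occur with different frequencies. Quantification is the problem of estimating the new frequencies from unlabelled data. It becomes harder when the new population also contains observations from none of the known classes.

Formally, let $\mathbb P_1,\dots,\mathbb P_c$ be linearly independent class-conditional distributions on a space $\mathcal X$, and write $\mathbb P_a=\sum_ia_i\mathbb P_i$ for $a\in\mathbb R^c$. We use the contaminated label shift model of Dussap, Blanchard and Chérief-Abdellatif [1]:

$$\mathbb Q=\mathbb P_{\alpha^*}+\alpha_0\mathbb Q_0,\qquad \alpha^*\ge0,\qquad 0\le\alpha_0=1-\sum_{i=1}^c\alpha_i^*\le\varepsilon. \tag{CLS}$$

The distribution $\mathbb Q_0$ is arbitrary, and $0<\varepsilon\le1/2$ throughout. The empirical measures $\hat{\mathbb P}_i$ and $\hat{\mathbb Q}$ are based on $n_i$ and $m$ independent observations.

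We measure error by the total variation norm $\|\mathbb P_{\hat\alpha}-\mathbb P_{\alpha^*}\|_1$, which does not penalise confusion between mixtures that are nearly equal. It is at most $\|\hat\alpha-\alpha^*\|_1$, so our lower bounds also hold for the proportions themselves.

When the classes are known, the minimum distance estimator of Yatracos has error $O(\varepsilon+\sqrt{c/m})$ [2]. The statistical cost of contamination thus does not grow with $c$. We ask whether some feature map achieves the same.

### 1.1 Related literature

Adjusted counting [3], Black-Box Shift Estimation (BBSE) [4], kernel mean matching [5] and histogram matching [6] all compare the mean of a feature map on the target with its means on the classes. Distribution Feature Matching (DFM) [1] unifies the methods that use a Hilbert norm for this comparison. The analysis in [1] shows that a contamination is asymptotically harmless when its embedding is orthogonal to those of the classes. It leaves open which robustness general feature maps can provide.

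A second family maximises the likelihood of the target sample, usually by the EM algorithm [7]. It is known as Maximum Likelihood Label Shift (MLLS). Garg et al. [8] explain its advantage over BBSE by calibration. Lecestre [9] proves that it is robust to contamination, using the theory of $\rho$-estimation [10]. These works do not decide whether a better feature map could do as well.

Our tools come from other areas. The optimal feature map uses Lewis's change of density [11]. The lower bound uses signed mixtures of product measures with prescribed moments. This idea goes back to Méla [12], and Dagan and Feldman [13] used it against non-interactive learning of halfspaces. The exponent $1/4$ also governs the quantum communication complexity of disjointness under product distributions [14], and that result suggested our truncation argument. The polynomial approximation of the exponential is standard [15].

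### 1.2 Contributions of the paper

1. In Section 2, we define fixed-feature quantifiers. They include DFM with any kernel.
2. In Section 3, we determine their optimal worst-case bias up to logarithmic factors for polynomially many features. An explicit DFM procedure with $c$ features attains it.
3. We construct problems on which contamination of order $(\log^2c)/\sqrt c$ makes every such method fail, while MLLS recovers the proportions.
4. We show that robustness independent of $c$ requires $\exp(c^{1/4+o(1)})$ features, and that this number suffices for every family of classes.
5. In Section 4, we show that the failure also occurs for spherical Gaussian classes.

## 2 Fixed-feature quantifiers

For a finite signed measure $\mu$, write $\Phi(\mu)=\int\Phi\,d\mu$.

**Definition 1.** A *fixed-feature quantifier of dimension $D$* consists of a bounded measurable map $\Phi:\mathcal X\to\mathbb R^D$ and an arbitrary decoder $\psi:\mathbb R^D\to\mathbb R^c$. It returns $\hat\alpha=\psi(\Phi(\hat{\mathbb Q}))$. Both $\Phi$ and $\psi$ may depend on $\varepsilon$ and on the exact class distributions. Its *bias* is

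$$\sup\ \|\mathbb P_{\psi(\Phi(\mathbb Q))}-\mathbb P_{\alpha^*}\|_1,$$

where the supremum is over all $(\alpha^*,\mathbb Q_0)$ allowed by (CLS). We denote by $\mathcal B(c,D,\varepsilon)$ the supremum, over all families of $c$ classes, of the infimum of the bias over $(\Phi,\psi)$.

### 2.1 DFM with an arbitrary kernel

Adjusted counting, BBSE and histogram methods fit Definition 1 directly. For a bounded Hilbert-valued map $\Phi$, the soft-DFM estimator of [1] is

$$\hat\alpha\in\underset{a\ge0,\ \sum_ia_i\le1}{\arg\min}\ \Big\|\sum_ia_i\Phi(\hat{\mathbb P}_i)-\Phi(\hat{\mathbb Q})\Big\|^2. \tag{P}$$

Hard DFM imposes $\sum_ia_i=1$.

**Proposition 1.** With exact source embeddings, hard and soft DFM are fixed-feature quantifiers of dimension $c$, whatever the dimension of the feature space.

Indeed, after expanding the square, the minimisers depend on the target only through the means of the $c$ functions $x\mapsto\langle\Phi(\mathbb P_i),\Phi(x)\rangle$.

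### 2.2 Maximum likelihood

Let $\bar{\mathbb P}=c^{-1}\sum_i\mathbb P_i$ and $r_i=d\mathbb P_i/d\bar{\mathbb P}$. Choose versions with $r_i\ge0$ and $\sum_ir_i=c$ everywhere, so that $r(x)/c$ is the Bayes posterior for balanced classes. Put $g_a=\langle a,r\rangle$. For $\lambda\ge0$ and $a$ in the probability simplex $\Delta^c$, define

$$F_\lambda(a)=\int\log(\lambda+g_a)\,d(\mathbb Q+\lambda\bar{\mathbb P}).$$

Population MLLS maximises $F_0$. We need the following version of its known robustness [9, 10] for approximate maximisers.

**Proposition 2.** Under (CLS), if $a\in\Delta^c$ satisfies $F_\lambda(a)\ge\sup F_\lambda-\xi$, then

$$\|\mathbb P_a-\mathbb P_{\alpha^*}\|_1\le\varepsilon+\sqrt{8(1+\lambda)(\xi+2\varepsilon)}.$$

## 3 Theoretical guarantees

Proofs are given in Appendix A. The letter $C$ denotes a universal constant.

**Theorem 1.** Let $c\ge4$, $D\ge1$ and $L=\lceil\log_2(2D+2)\rceil$.

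1. We have
$$\mathcal B(c,D,\varepsilon)\ge\frac12\min\Big\{1,\frac{\varepsilon\sqrt c}{48L^2}\Big\}.$$
2. If $D\ge c$, then $\mathcal B(c,D,\varepsilon)\le\varepsilon\sqrt c$. A soft-DFM procedure satisfies this bound.
3. If $\log D\ge C\varepsilon^{-1}c^{1/4}\log^3(c/\varepsilon)$, then $\mathcal B(c,D,\varepsilon)\le30\varepsilon$.

Returning zero gives bias at most 1. Parts 1 and 2 therefore match up to $O(\log^2c)$ when $D$ is polynomial in $c$. By Proposition 1, they also determine the best bias of DFM over all kernels. Parts 1 and 3 locate the transition from failure to error of the optimal order.

**Corollary 1.** Fix $\varepsilon<1/60$. As $c\to\infty$, the smallest $D$ with $\mathcal B(c,D,\varepsilon)<1/2$ and the smallest $D$ with $\mathcal B(c,D,\varepsilon)\le30\varepsilon$ both equal $\exp(c^{1/4+o(1)})$.

### 3.1 A contamination that defeats every feature map

In the hard instance, an observation lists about $\sqrt c/2$ candidate labels, one of which is correct. The target contains about $\sqrt c/2$ classes. A contaminating observation can list many labels from one such set of classes, and so imitate many clean observations at once. We arrange for this imitation to work against all bounded features.

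**Theorem 2.** For every $c\ge4$, there are $c$ linearly independent distributions on a finite set with the following properties.

1. Let $\Phi$ take values in $\mathbb R^D$, and let $L$ be as in Theorem 1. There are two targets with contamination mass at most $48L^2/\sqrt c$ whose embeddings are equal and whose proportion vectors have disjoint supports.

2. Let $L\ge1$ be an integer with $\eta:=32L^2/\sqrt c\le1$. There is a finite family of targets with $\alpha_0\le\eta$ such that the following holds. Let $\Phi$ be Hilbert-valued with $\|\Phi\|\le1$, and let $\psi$ be $K$-Lipschitz into $\ell_1$. The pair $(\Phi,\psi)$ may be random, independently of the target. Then some target in the family has
$$\mathbb E\|\hat\alpha-\alpha^*\|_1\ge1-\eta-K\big(m^{-1/2}+2^{-L}\big).$$
Moreover, for each target in the family, there is a set $S$ with $\mathbb Q_0(S)\ge1-3\eta$ and $\max_i\mathbb P_i(S)\le2\eta$.

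3. For all the targets in parts 1 and 2 and all $a\ge0$,
$$\|a-\alpha^*\|_1\le5\|\mathbb P_a-\mathbb P_{\alpha^*}\|_1.$$

Part 2 covers random features, with a contamination chosen before they are drawn. That contamination is also almost disjoint from every class. For soft-DFM one may take $K=\sqrt{c/\lambda_{\min}}$, where $\lambda_{\min}$ is a lower bound on the eigenvalues of the source Gram matrix.

For polynomial $D$, part 1 forces $\ell_1$ error $1-o(1)$ on every decoder for one of the two targets. By part 3 and Proposition 2, population MLLS has $\ell_1$ error $O(c^{-1/4}\log c)$ on both.

### 3.2 An optimal feature map

Let $B$ maximise

$$\log|\det B|-\int\|Br\|_2\,d\bar{\mathbb P} \tag{1}$$

over $c\times c$ matrices, and set $\Phi^\star(x)=Br(x)/\|Br(x)\|_2$.

**Theorem 3.** The maximum in (1) is attained, and $\|\mathbb P_z\|_1\le\sqrt c\,\|\Phi^\star(\mathbb P_z)\|_2$ for every $z\in\mathbb R^c$. Under (CLS), with probability at least $1-\delta$, every solution of (P) with feature map $\Phi^\star$ satisfies

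$$\|\mathbb P_{\hat\alpha}-\mathbb P_{\alpha^*}\|_1\le\sqrt c\left(\alpha_0+\frac{R_{1/\delta}}{\sqrt m}+\frac{3R_{c/\delta}}{\sqrt{\min_in_i}}\right),$$

where $R_x=2+\sqrt{2\log(2x)}$.

### 3.3 Maximum likelihood as feature matching

One can store the whole likelihood surface by using one feature for each point of a net of the simplex. This takes a number of features exponential in $c$. Far fewer are enough.

**Theorem 4.** Let $1\le\lambda\le c$ and $0<\zeta<1$. For every family of classes, there is a vector space $W$ of bounded functions with

$$\log\dim W\le C(c/\lambda)^{1/4}\log^2(8c/\zeta)$$

such that, for every $a\ge0$ with $\sum_ia_i\le1$, some $w_a\in W$ satisfies

$$\sup_x\big|w_a(x)-\log(1+g_a(x)/\lambda)\big|\le\zeta.$$

Consequently, a fixed-feature quantifier of dimension $\dim W$ satisfies, under (CLS),

$$\mathbb E\|\mathbb P_{\hat\alpha}-\mathbb P_{\alpha^*}\|_1\le C\sqrt{\lambda(\varepsilon+\zeta)+c/\sqrt m}.$$

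The required sample size stays polynomial in $c$. For $\lambda=1$ and small constant $\zeta$, the exponent $1/4$ cannot be lowered, since Proposition 2 would then contradict Theorem 1.

### 3.4 Comparison to related literature

Corollary 1 of [1] bounds the error of a given feature map through $\lambda_{\min}$ and the projection of $\Phi(\mathbb Q_0)$ on the span of the class embeddings. Theorem 3 involves neither quantity. That paper also proposes choosing features by maximising a Gram eigenvalue. With $\gamma=\min_{\|z\|_2=1}\|\mathbb P_z\|_1$, every map bounded by 1 has population $\lambda_{\min}\le\gamma^2$, while $\Phi^\star$ has $\lambda_{\min}\ge\gamma^2/c$. Theorem 1 shows that no selection rule improves the worst-case bias of $\Phi^\star$ by more than $O(\log^2c)$.

Our lower bound allows the features to use the exact Bayes posterior. Under contamination, the advantage of MLLS is therefore not only a matter of calibration, in contrast with the setting of [8].

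Our upper bounds use $r$, as MLLS does. Given only a calibrated predictor $f$, they apply to the distributions of $f(X)$.

## 4 Algorithms and an application

### 4.1 Optimisation problems

By polar decomposition, (1) can be restricted to positive definite matrices, where it is concave. It involves only the source and is solved once. Each new target then requires the usual quadratic programme (P).

EM escapes the lower bound because it changes its features. Its update $a_i\leftarrow a_i\int(r_i/g_a)\,d\mathbb Q$ uses $c$ features that depend on the current estimate. On a finite sample space, $T$ steps from the uniform vector leave an objective gap of at most $(\log c)/T$ [16]. By Proposition 2, $O(\log c)$ rounds of $c$ features thus achieve, for fixed small $\varepsilon$, what a single round needs $\exp(c^{1/4+o(1)})$ features to achieve.

### 4.2 Gaussian classes

**Corollary 2.** For an integer $k\ge1$, let $\mu=2+\sqrt{2\log(3k)}$ and $c=k\lceil ke^{\mu^2}\rceil$, so that $k=c^{1/4-o(1)}$. For the classes $\mathbb P_i=\mathcal N(\mu e_i,I_c)$, every fixed-feature quantifier of dimension $D$ has bias at least

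$$\frac12\min\Big\{1,\frac{\varepsilon k}{14L^2}\Big\},\qquad L=\lceil\log_2(2D+2)\rceil.$$

Any two of these classes are about $\sqrt{\log c}$ standard deviations apart. Nevertheless, contamination of mass $c^{-1/4+o(1)}$ defeats DFM with every kernel.

## 5 Conclusion

Fixing the features before seeing the target multiplies the worst-case effect of contamination by $\sqrt c$, up to logarithmic factors. No kernel avoids this loss. For fixed small $\varepsilon$, an arbitrary decoder can avoid it precisely when the number of features reaches $\exp(c^{1/4+o(1)})$.

These are worst-case statements for many overlapping classes, and particular problems can be much easier. We have not determined the exact trade-off at intermediate dimensions. Up to logarithms of $c$, the contamination level that can be tolerated there lies between $\max\{c^{-1/2},(\log D)^4/c\}$ and $(\log D)^2/\sqrt c$.

## A Proofs

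### A.1 A construction in blocks

Let $U$ be a probability measure on a space $\mathcal Z$. Let $\Lambda_1,\dots,\Lambda_N$, with $N\ge2$, be probability densities relative to $U$, and let $\bar\Lambda$ be their average. Assume that

$$\rho=\int\Lambda_v\mathbf 1\{\bar\Lambda>2\}\,dU$$

does not depend on $v$. On $\mathcal Z^k$, define $kN$ classes by

$$\mathbb P_{b,v}(dx)=\Lambda_v(x_b)\,U^{\otimes k}(dx),\qquad b\in[k],\ v\in[N].$$

For $u\in[N]^k$, put $\mathbb P^u=k^{-1}\sum_b\mathbb P_{b,u_b}$. Let $u'$ be obtained by adding 1 modulo $N$ to every coordinate of $u$. The mixtures $\mathbb P^u$ and $\mathbb P^{u'}$ have no class in common.

**Lemma A.1.** Let $L\ge1$ be an integer and $\eta_0=8L^2/k$. There are nonnegative measures $E_u,E'_u$, all of the same mass $s\le\eta_0+\rho$, such that every Hilbert-valued $\Phi$ with $\|\Phi\|\le1$ satisfies

$$\mathbb E_u\big\|\Phi(\mathbb P^u+E_u)-\Phi(\mathbb P^{u'}+E'_u)\big\|\le\eta_02^{-L},$$

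where $u$ is uniform on $[N]^k$.

*Proof.* **A differentiation formula.** For $0\le j\le L$, let $\theta_j=\frac14(1-\cos(j\pi/L))\in[0,1/2]$. Let $\sigma_j$ be the derivative at zero of the $j$-th Lagrange polynomial for these nodes. Then

$$\sum_j\sigma_jq(\theta_j)=q'(0)\qquad\text{whenever }\deg q\le L. \tag{2}$$

The product formula for the Lagrange polynomials shows that $\sigma_j$ has sign $(-1)^{j-1}$. Apply (2) to $q(\theta)=-T_L(1-4\theta)$, where $T_L$ is the Chebyshev polynomial. Since $q(\theta_j)=(-1)^{j-1}$, we get $\sum_j|\sigma_j|=4L^2$.

**Product measures.** Set $\phi_v=\frac12(\Lambda_v-\bar\Lambda)\mathbf 1\{\bar\Lambda\le2\}$. Then $\phi_v\ge-1$, $\int\phi_v\,dU=0$ and $\sum_v\phi_v=0$. For $0\le\theta\le1$, the measure

$$R^u_\theta(dx)=\prod_b\big(1+\theta\phi_{u_b}(x_b)\big)\,U^{\otimes k}(dx)$$

is therefore a probability measure. Expanding the product gives $\Phi(R^u_\theta)=\sum_{\ell}\theta^\ell G_\ell(u)$, where

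$$G_\ell(u)=\sum_{I\subset[k],\,|I|=\ell}\int\Phi(x)\prod_{b\in I}\phi_{u_b}(x_b)\,U^{\otimes k}(dx).$$

The term indexed by $I$ depends only on $(u_b)_{b\in I}$ and has mean zero in each of these variables. Distinct terms are thus orthogonal, and

$$\sum_\ell\mathbb E_u\|G_\ell(u)\|^2=\mathbb E_u\|\Phi(R_1^u)\|^2\le1.$$

Define $e(u)=G_1(u)-\sum_j\sigma_j\Phi(R^u_{\theta_j})$. By (2), only the $G_\ell$ with $\ell>L$ appear in $e(u)$. Their coefficients are at most $4L^22^{-L-1}$ in absolute value. Orthogonality gives

$$\mathbb E_u\|e(u)\|\le4L^22^{-L-1}. \tag{3}$$

**The contaminations.** Let $H_u$ have density $k^{-1}\sum_b\Lambda_{u_b}(x_b)\mathbf 1\{\bar\Lambda(x_b)>2\}$ relative to $U^{\otimes k}$. Its mass is $\rho$, and

$$\Phi(\mathbb P^u-\mathbb P^{u'})=\frac2k\big(G_1(u)-G_1(u')\big)+\Phi(H_u-H_{u'}).$$

Write $\sigma_j=\sigma_j^+-\sigma_j^-$ for the positive and negative parts, and define

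$$E_u=H_{u'}+\frac2k\sum_{j=1}^L\big(\sigma_j^-R^u_{\theta_j}+\sigma_j^+R^{u'}_{\theta_j}\big),$$

$$E'_u=H_u+\frac2k\sum_{j=1}^L\big(\sigma_j^+R^u_{\theta_j}+\sigma_j^-R^{u'}_{\theta_j}\big).$$

Their common mass is at most $\rho+\eta_0$. Since $R_0^u=R_0^{u'}$, omitting $j=0$ does not change their difference. Hence

$$\Phi(\mathbb P^u+E_u-\mathbb P^{u'}-E'_u)=\frac2k\big(e(u)-e(u')\big).$$

Both $u$ and $u'$ are uniform, so (3) finishes the proof. ∎

**Lemma A.2.** Let $\Phi:\mathcal Z^k\to\mathbb R^D$ be bounded and $L=\lceil\log_2(2D+2)\rceil$. There exist $u$ and nonnegative measures $E,E'$ of equal mass $s\le s_0:=12L^2/k+\rho$ such that

$$\Phi(\mathbb P^u+E)=\Phi(\mathbb P^{u'}+E').$$

If $\|\mathbb P^u-\mathbb P^{u'}\|_1\ge3/2$ for every $u$, then every decoder of $\Phi$ has bias at least $\frac12\min(1,\varepsilon/s_0)$.

*Proof.* Let $V$ be spanned by the constant 1 and the coordinates of $\Phi$. Take a basis $h_1,\dots,h_d$, where $d\le D+1$. Choose points $z_1,\dots,z_d\in\mathcal Z^k$ for which $|\det(h_i(z_j))|$ is at least half its supremum, which is positive and finite. Cramer's rule gives a basis $f_1,\dots,f_d$ of $V$ with $f_i(z_j)=\mathbf 1\{i=j\}$ and $|f_i|\le2$.

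Apply Lemma A.1 to $(f_1,\dots,f_d)/(2\sqrt d)$. For some $u$, the measure $\omega=\mathbb P^u+E_u-\mathbb P^{u'}-E'_u$ satisfies

$$\sum_j\Big|\int f_j\,d\omega\Big|\le2d\,\eta_02^{-L}\le\eta_0.$$

The measure $\nu=\sum_j(\int f_j\,d\omega)\delta_{z_j}$ agrees with $\omega$ on $V$. In particular its total mass is zero, so $\nu^+$ and $\nu^-$ have equal mass, at most $\eta_0/2$. Take $E=E_u+\nu^-$ and $E'=E'_u+\nu^+$.

For the last claim, put $t=\min(1,\varepsilon/s_0)$. The targets

$$\frac{\mathbb P^u+tE}{1+ts}\qquad\text{and}\qquad\frac{(1-t)\mathbb P^u+t\mathbb P^{u'}+tE'}{1+ts}$$

satisfy (CLS) and have the same embedding. Since $1+ts\le3/2$, their clean parts are at distance at least $t$. The decoder errs by at least $t/2$ on one of them. ∎

### A.2 Proof of Theorem 2 and of Theorem 1, part 1

Take $k=\lfloor\sqrt c/2\rfloor\ge\sqrt c/4$ and $N=4k$. Let $U$ be uniform on $\{0,1,\dots,N\}$, and let $\Lambda_v(z)=(N+1)\mathbf 1\{z=v\}$. Then $\bar\Lambda\le2$, so $\rho=0$, $\eta_0\le32L^2/\sqrt c$ and $s_0\le48L^2/\sqrt c$.

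The point with $x_b=v$ and all other coordinates zero is charged only by $\mathbb P_{b,v}$. The classes are therefore linearly independent. If $kN<c$, add point masses on new points as further classes.

The event $\{\exists b:x_b=u_b\}$ has probability 1 under $\mathbb P^u$ and at most $k/(N+1)<1/4$ under $\mathbb P^{u'}$. Thus $\|\mathbb P^u-\mathbb P^{u'}\|_1\ge3/2$. Lemma A.2 proves part 1 of Theorem 1. Dividing its two measures by $1+s$ proves part 1 of Theorem 2.

**Part 2.** Use the measures of Lemma A.1 to form the family

$$\mathbb Q_u=\frac{\mathbb P^u+E_u}{1+s},\qquad\mathbb Q'_u=\frac{\mathbb P^{u'}+E'_u}{1+s},\qquad u\in[N]^k.$$

The two proportion vectors are at $\ell_1$ distance $2/(1+s)\ge2(1-\eta)$. Each empirical embedding has expected error at most $m^{-1/2}$. Averaged over $u$ and all other randomness, the two estimates are therefore at distance at most $K(2m^{-1/2}+2^{-L})$. The triangle inequality gives the stated bound on average over the family, and hence for one member.

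To construct $S$, let $M(x)$ count the indices $b$ with $x_b\in\{u_b,u'_b\}$, with $M=0$ on the added points. Put $S=\{M\ge3/(4\eta_0)\}$. Under every class, $\mathbb EM\le3/2$, so $\mathbb P_i(S)\le2\eta_0$.

For $j\ge1$ we have $\theta_j\ge1/(2L^2)$. Under $R^u_{\theta_j}$, the events $\{x_b=u_b\}$ are independent, each with probability at least $\theta_j(1-1/N)/2\ge3\theta_j/8$. So $M$ dominates a binomial variable of mean at least $3/(2\eta_0)$. Chebyshev's inequality gives $R^u_{\theta_j}(S^c)\le8\eta_0/3$. The same holds for $R^{u'}_{\theta_j}$, and therefore for both contamination distributions.

**Part 3.** Each $\alpha^*$ is supported on a set of the form $A=\{(b,u_b):b\in[k]\}$. Put $t=\|\mathbb P_a-\mathbb P_{\alpha^*}\|_1$.

Consider the event that no coordinate matches $u$, together with the added points. It has probability zero under the classes in $A$ and at least $3/4$ under all others. Hence $\sum_{i\notin A}a_i\le4t/3$.

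The event that only coordinate $b$ matches has probability at least $3/4$ under $\mathbb P_{b,u_b}$ and zero under the other classes in $A$. These events are disjoint. Writing $a_A$ for the restriction of $a$ to $A$, we get

$$\tfrac34\|a_A-\alpha^*\|_1\le\|\mathbb P_{a_A}-\mathbb P_{\alpha^*}\|_1\le\tfrac73t.$$

Thus $\|a-\alpha^*\|_1\le(28/9+4/3)t\le5t$. ∎

### A.3 Proof of Corollary 2

Take $N=\lceil ke^{\mu^2}\rceil$, $U=\mathcal N(0,I_N)$ and $\Lambda_v(z)=\exp(\mu z_v-\mu^2/2)$. The block construction gives exactly the stated classes, and $\rho$ does not depend on $v$ by symmetry. Since $y\le2(y-1)^2$ for $y\ge2$,

$$\rho=\int\bar\Lambda\,\mathbf 1\{\bar\Lambda>2\}\,dU\le2\operatorname{Var}_U\bar\Lambda\le\frac{2e^{\mu^2}}N\le\frac2k.$$

Hence $s_0\le14L^2/k$. The event $\{\max_bx_{b,u_b}>\mu-2\}$ has probability at least $0.97$ under $\mathbb P^u$. Under $\mathbb P^{u'}$ its probability is at most $\frac k2e^{-(\mu-2)^2/2}=1/6$. So $\|\mathbb P^u-\mathbb P^{u'}\|_1\ge3/2$, and Lemma A.2 applies. ∎

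### A.4 Proof of Theorem 3 and of Theorem 1, part 2

We first recall Lewis's argument. By linear independence, $B\mapsto\int\|Br\|_2\,d\bar{\mathbb P}$ is a norm on matrices. Thus (1) attains its maximum at an invertible matrix $B$. Put $v=Br$, which never vanishes. Differentiating along $(I+tA)B$ at $t=0$, for every matrix $A$, gives

$$\int\frac{vv^\top}{\|v\|_2}\,d\bar{\mathbb P}=I,\qquad\text{and hence}\qquad\int\|v\|_2\,d\bar{\mathbb P}=c.$$

For $z\in\mathbb R^c$ and $y=B^{-\top}z$, we have $g_z=\langle y,v\rangle$ and $\Phi^\star(\mathbb P_z)=y$. By Cauchy–Schwarz,

$$\|\mathbb P_z\|_1^2\le\int\|v\|_2\,d\bar{\mathbb P}\int\frac{\langle y,v\rangle^2}{\|v\|_2}\,d\bar{\mathbb P}=c\,\|\Phi^\star(\mathbb P_z)\|_2^2. \tag{4}$$

Let $e_n=\max_i\|\Phi^\star(\hat{\mathbb P}_i-\mathbb P_i)\|_2$ and $e_m=\|\Phi^\star(\hat{\mathbb Q}-\mathbb Q)\|_2$. Problem (P) projects $\Phi^\star(\hat{\mathbb Q})$ onto a closed convex set containing $\sum_i\alpha_i^*\Phi^\star(\hat{\mathbb P}_i)$. Projection is a contraction, so

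$$\Big\|\sum_i(\hat\alpha_i-\alpha_i^*)\Phi^\star(\hat{\mathbb P}_i)\Big\|_2\le\alpha_0+e_m+e_n.$$

Replacing each $\hat{\mathbb P}_i$ by $\mathbb P_i$ costs at most $2e_n$. By (4), the error is at most $\sqrt c\,(\alpha_0+e_m+3e_n)$.

With exact embeddings, this proves part 2 of Theorem 1. For Theorem 3, we use the vector Hoeffding inequality in the appendix of [1]. It states that an average of $p$ independent vectors of norm at most 1 is within $(2+\sqrt{2\log(1/\delta')})/\sqrt p$ of its mean with probability at least $1-\delta'$. Apply it with $\delta'=\delta/2$ to the target and $\delta'=\delta/(2c)$ to each class. ∎

### A.5 Proof of Proposition 2

Let $b=\alpha^*/(1-\alpha_0)\in\Delta^c$, and set

$$h=\log\frac{\lambda+(g_a+g_b)/2}{\lambda+g_a}.$$

The value $F_\lambda(a)$ is finite, so $h$ is integrable for $\mathbb Q+\lambda\bar{\mathbb P}$. We use three pointwise bounds:

$$h\ge-\log2,\qquad\lambda h\ge-g_a,\qquad h\ge\tfrac12\log\frac{\lambda+g_b}{\lambda+g_a}.$$

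Comparing $a$ with $(a+b)/2$ gives

$$\xi\ge(1-\alpha_0)\int(\lambda+g_b)h\,d\bar{\mathbb P}+\alpha_0\int h\,d(\mathbb Q_0+\lambda\bar{\mathbb P}).$$

By the first two bounds, the last term is at least $-2\varepsilon$. For the first term, use the third bound and Pinsker's inequality for the densities $(\lambda+g_b)/(1+\lambda)$ and $(\lambda+g_a)/(1+\lambda)$. Since $1-\alpha_0\ge1/2$, we obtain

$$\xi+2\varepsilon\ge\frac{\|\mathbb P_a-\mathbb P_b\|_1^2}{8(1+\lambda)}.$$

Finally, $\|\mathbb P_b-\mathbb P_{\alpha^*}\|_1=\alpha_0\le\varepsilon$. ∎

### A.6 Proof of Theorem 4

Put $H=2\log(8c/\zeta)$, $\kappa=e^{-H}$, $M=H\sqrt{c/\lambda}$ and $d=\sqrt{2MH}$.

**Approximating the exponential.** Let $Y$ be the difference of two independent Poisson variables of mean $M/4$. For $s=\frac M2(1-\cos\varphi)\in[0,M]$,

$$e^{-s}=\mathbb E\cos(Y\varphi)=\mathbb E\,T_{|Y|}(1-2s/M).$$

For $|\theta|\le2$, we have $\mathbb Ee^{\theta Y}=\exp(\frac M2(\cosh\theta-1))\le e^{M\theta^2/2}$. Taking $\theta=d/M\le\sqrt2$ gives $\Pr(|Y|>d)\le2\kappa$. Restricting the expectation to $|Y|\le d$ yields a polynomial $q$ of degree at most $d$ with

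$$|q(s)-e^{-s}|\le2\kappa\qquad\text{on }[0,M]. \tag{5}$$

**The feature space.** Consider the functions $\min(\vartheta r_i,H)$, where $i\in[c]$ and $\vartheta\in[0,H]$ is a multiple of $\kappa/c$. Their number is $J\le c(1+cH/\kappa)$. Let $W$ consist of the polynomials of degree at most $d$ in these functions. Then

$$\log\dim W\le d\log(J+1)\le C(c/\lambda)^{1/4}H^2.$$

**Truncation.** Fix $a$ and put $y=g_a/\lambda\in[0,c]$. For $t\in[\kappa,H]$, round $ta_i/\lambda$ down to a grid value $\vartheta_i$, and define

$$S_t=\sum_i\min(\vartheta_ir_i,H).$$

The minimum of two numbers is at most their geometric mean. Cauchy–Schwarz therefore gives, at every point of $\mathcal X$,

$$0\le S_t\le\sqrt{Ht/\lambda}\,\sum_i\sqrt{a_ir_i}\le H\sqrt{c/\lambda}=M.$$

If no term is truncated, then $0\le ty-S_t\le\kappa$. Otherwise $ty\ge S_t\ge H$. In both cases $|e^{-ty}-e^{-S_t}|\le\kappa$. With (5), we obtain $|e^{-ty}-q(S_t)|\le3\kappa$.

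**Integration.** We have

$$\log(1+y)=\int_0^\infty e^{-t}(1-e^{-ty})\,\frac{dt}t.$$

Define $w_a=\int_\kappa^He^{-t}(1-q(S_t))\,dt/t$, which belongs to $W$. The two omitted ranges contribute at most $c\kappa$ and $\kappa$. Since $\int_\kappa^Hdt/t\le2H$, the total error is at most $(c+1+6H)\kappa\le\zeta$.

**The quantifier.** Use a basis of $W$ as the feature map. The embedding of $\hat{\mathbb Q}$ determines

$$\hat F(a)=\log\lambda+\int w_a\,d\hat{\mathbb Q}+\lambda\int\log(\lambda+g_a)\,d\bar{\mathbb P}.$$

Return a $\zeta$-approximate maximiser among the rational points of $\Delta^c$. Since $F_\lambda$ is continuous, this point satisfies the hypothesis of Proposition 2 with $\xi=3\zeta+2Z$, where

$$Z=\sup_{a\in\Delta^c}\Big|\int\log(1+g_a/\lambda)\,d(\hat{\mathbb Q}-\mathbb Q)\Big|.$$

The function $s\mapsto\log(1+s/\lambda)$ vanishes at zero and is $1/\lambda$-Lipschitz on $[0,\infty)$. Also $\|a\|_2\le1$ and $\|r\|_2\le c$. Symmetrisation and the Rademacher contraction inequality give $\mathbb EZ\le4c/(\lambda\sqrt m)$. Jensen's inequality completes the proof. ∎

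### A.7 Proof of Theorem 1, part 3

Take $W$ from Theorem 4 with $\lambda=1$ and $\zeta=\varepsilon$. Put $M=1+\log(1+c)$, and let $\chi(s)$ be $s/\varepsilon$ clipped to $[-1,1]$. Jackson's theorem approximates a $K$-Lipschitz function on $[-M,M]$ within $CKM/p$ by a polynomial of degree $p$. Hence some polynomial $q$ of degree $p\le CM/\varepsilon$ satisfies $|q-\chi|\le1/2$ on this interval.

Let $\Phi$ list all monomials of degree at most $p$ in a basis of $W$. The logarithm of its dimension is at most

$$p\log(1+\dim W)\le C\varepsilon^{-1}c^{1/4}\log^3(c/\varepsilon).$$

The decoder returns the proportion vector $a$ of any target that satisfies (CLS) and has the given embedding.

Write $b=\alpha^*$, $\ell=\log\frac{1+g_a}{1+g_b}$ and $h=q(w_a-w_b)$. Since $|w_a-w_b-\ell|\le2\varepsilon$, we have $|w_a-w_b|\le M$ and $|h|\le3/2$. The function $h$ is a linear combination of the features, so it has the same mean under both targets. Each contamination has mass at most $\varepsilon$, which gives

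$$\int h\,d(\mathbb P_a-\mathbb P_b)\le3\varepsilon. \tag{6}$$

Where $|\ell|\ge3\varepsilon$, we have $h\cdot\operatorname{sign}(g_a-g_b)\ge1/2$. Elsewhere, the inequality between the logarithmic and arithmetic means gives $|g_a-g_b|\le\frac32\varepsilon(2+g_a+g_b)$. That region therefore contributes at most $6\varepsilon$ to $\|\mathbb P_a-\mathbb P_b\|_1$. It follows that

$$\int h\,d(\mathbb P_a-\mathbb P_b)\ge\tfrac12\|\mathbb P_a-\mathbb P_b\|_1-12\varepsilon.$$

Together with (6), this yields $\|\mathbb P_a-\mathbb P_{\alpha^*}\|_1\le30\varepsilon$. ∎
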